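\documentclass[11pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[letterpaper,top=2cm,bottom=2cm,left=3cm,right=3cm]{geometry}
\usepackage[colorlinks=true,allcolors=blue]{hyperref}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{question}[theorem]{Question}
\newtheorem{definition}{Definition}[section]
\newtheorem{remark}{Remark}[section]
\newtheorem*{theorem*}{Theorem}

\newcommand{\N}{\mathbb{N}}
\newcommand{\Q}{\mathbb{Q}}
\newcommand{\X}{\mathcal{X}}
\newcommand{\Hc}{\mathcal{H}}
\newcommand{\F}{\mathcal{F}}
\newcommand{\G}{\mathcal{G}}
\newcommand{\A}{\mathcal{A}}
\newcommand{\Pc}{\mathcal{P}}
\newcommand{\Kc}{\mathbf{K}}
\newcommand{\Cd}{\operatorname{C}}
\newcommand{\VC}{\operatorname{VC}}
\newcommand{\Hel}{\operatorname{Hel}}
\newcommand{\bS}{\boldsymbol{\Sigma}}
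\newcommand{\bP}{\boldsymbol{\Pi}}

\title{Obstructions to non-uniform generation}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Li, Raman and Tewari proved that a hypothesis class is non-uniformly generatable exactly when it is an increasing union of classes of finite Closure dimension. Their criterion does not say how to find such a union, or what prevents one from existing. We identify the obstruction. An analytic class of Helly number at most $k$ is non-uniformly generatable if and only if it has no shattered \emph{Closure tree} of depth $k$. This covers every analytic subclass of an intersection-closed class of finite VC dimension. For randomized generators, we characterize both uniform and non-uniform generatability for all analytic classes of finite VC dimension. We then show that neither the Helly nor the VC hypothesis can be dropped. Deterministic non-uniform generatability is $\bS^1_2$-complete already for compact classes of VC dimension at most $3$, and the randomized notion is $\bS^1_2$-complete for general compact classes. In that generality, no choice of dimension or tree can eliminate the search for a decomposition.
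\end{abstract}

\section{Introduction}

A generator sees positive examples of an unknown hypothesis and must produce a positive example that it has not seen. Kleinberg and Mullainathan \cite{KM} formalized this task, and Li, Raman and Tewari \cite{LRT} placed it within learning theory. The main theorems of \cite{LRT} describe when a bounded number of examples is enough. One bound works for the whole class (\emph{uniform} generation) if and only if the Closure dimension is finite. A bound depending on the target exists (\emph{non-uniform} generation) if and only if the class is an increasing union of classes of finite Closure dimension.

These two answers are of different kinds. When uniform generation fails, the first theorem exhibits the reason: arbitrarily large samples with finite closure. When non-uniform generation fails, the second theorem says only that every decomposition fails. A decomposition carries essentially the same information as a generator, so ruling out all decompositions is no easier than ruling out all generators. Indeed, the separation between non-uniform generation and generation in the limit in \cite{LRT} is proved by diagonalizing against generators. We ask whether the failure of non-uniform generation always has an explicit witness.

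\subsection{Main Contributions}

A class is \emph{analytic} if it is a continuous image of a Polish space. All Borel classes are analytic.

\begin{itemize}
\item[(1)] We introduce Closure trees, which are countable objects of finite depth. They are the only obstruction to non-uniform generation when the finiteness of an intersection is always caused by boundedly many of the sets involved.

\begin{theorem*}[Informal]
An analytic class of Helly number at most $k$ is non-uniformly generatable if and only if it has no shattered Closure tree of depth $k$.
\end{theorem*}

When there is no such tree, the proof builds the decomposition that the theorem of \cite{LRT} takes as given. The depth $k$ cannot be lowered.

\item[(2)] We treat randomized generators with a prescribed error probability. The Closure dimension is replaced by a sequence of smaller dimensions $\Cd_1\le \Cd_2\le\cdots$, and finite VC dimension takes the place of the Helly hypothesis.

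\begin{theorem*}[Informal]
An analytic class of finite VC dimension is uniformly generatable with high probability if and only if every $\Cd_k$ is finite. It is non-uniformly generatable with high probability if and only if, for every $k$, it has no $\Cd_k$-shattered Closure tree of depth $k$.
\end{theorem*}

\item[(3)] Unlike the criterion of \cite{LRT}, these theorems have structural hypotheses. We prove that this is unavoidable for any characterization by obstructions.

\begin{theorem*}[Informal]
Non-uniform generatability is $\bS^1_2$-complete, even for compact classes of VC dimension at most $3$ whose Helly function lies below any prescribed non-decreasing unbounded function. Without a bound on the VC dimension, the randomized notion is also $\bS^1_2$-complete.
\end{theorem*}

The conditions in (1) and (2) are coanalytic. Thus the complexity of the problem jumps as soon as the Helly function is allowed to be unbounded.
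\end{itemize}

All results are information-theoretic, and we place no computability requirement on generators.

\subsection{Related Works}

Generation grew out of language identification \cite{Gold,Angluin}. Countable classes are generatable in the limit \cite{KM} and even non-uniformly generatable \cite{LRT,CP}, so our non-uniform results concern uncountable classes. Such classes behave badly under unions \cite{LRT,HKMV,BPZ}. Recent work also bounds the number of mistakes in place of the time of the last mistake \cite{KPR,LRT26}. To our knowledge, the increasing-union criterion has remained the best available characterization of non-uniform generatability.

Two recent papers are closest to ours. Li, Han, Jiang and Gao \cite{LHJG} characterize generation in the limit by the existence of an assignment of finite witnesses to hypotheses. Like a decomposition, this assignment is an object that must be found. They also show that a dimension whose infinitude always passes to a countable subclass cannot characterize generation in the limit, and their argument applies to non-uniform generation too. It leaves room for invariants that use the topology of the class. Our trees are such invariants, and our hardness theorem determines their limits. Wang and Ye \cite{WY} introduce a finite-intersection Helly number in order to characterize private uniform generation. Our Helly number is a variant of theirs and is never larger. Their randomized generators must succeed almost surely. A positive failure probability is allowed in \cite{MVYZ}, for private uniform generation from finite classes.

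Several techniques are borrowed. Lemma \ref{lem:peel} is the usual Cantor--Bendixson argument for $\sigma$-ideals generated by closed sets \cite{KLW}. Lemma \ref{lem:adapt} was suggested by separation arguments for analytic gaps \cite{Tod}, and its greedy step is the moving-knife rule \cite{DS}. Lemma \ref{lem:randsuff} combines minimax with $\varepsilon$-nets, as in \cite{AK,MY}. The coding in Lemma \ref{lem:hard} adapts Becker's proof that having a pointwise convergent subsequence is $\bS^1_2$-complete \cite{Becker}, a method that Becker, Kahane and Louveau developed for classes of thin sets \cite{BKL}. We extend the coding to fractional choices by the standard capacitability argument.

\section{Preliminaries}

\subsection{Notation}

Let $\X$ be a countably infinite example space, $\N=\{1,2,\dots\}$ and $[n]=\{1,\dots,n\}$. We write $s|i$ for the first $i$ terms of a sequence $s$. A hypothesis is identified with its set of positive examples, so a class is a set $\Hc\subseteq 2^{\X}$. Following \cite{LRT}, a nonempty class is \emph{UUS} if all its members are infinite. For finite $S\subseteq\X$, put $\Hc(S)=\{h\in\Hc:S\subseteq h\}$. The VC dimension is denoted $\VC(\Hc)$.

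We give $2^{\X}$ the product topology and write $\overline{\Hc}$ for the topological closure of $\Hc$. It may contain finite sets. A \emph{meet} of $\Hc$ is the intersection of a nonempty, possibly infinite, subclass of $\Hc$.

\begin{definition}[Closure dimensions]
With the convention $\sup\emptyset=0$, let
\begin{align*}
\Cd(\Hc)&=\sup\{|B|: B\text{ is a finite meet of }\Hc\},\\
\Cd_k(\Hc)&=\sup\{|B|: B=h_1\cap\dots\cap h_k\text{ is finite and }h_1,\dots,h_k\in\overline{\Hc}\}.
\end{align*}
The $h_i$ need not be distinct.
\end{definition}

The first quantity is the Closure dimension of \cite{LRT}, since the finite meets are exactly the finite closures of samples. Throughout, $\Phi$ stands for any one of $\Cd,\Cd_1,\Cd_2,\dots$.

\begin{lemma}\label{lem:closure}
If $\F'\subseteq\overline{\F}$, then $\Phi(\F')\le\Phi(\F)$. Moreover, $\Cd_1\le \Cd_2\le\dots\le \Cd$.
\end{lemma}

\begin{proof}
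Let $B$ be a finite meet of $\overline{\F}$. For each $x\notin B$, some member of $\overline{\F}$ contains $B$ and omits $x$. This is an open condition, so some member of $\F$ satisfies it. Hence $B$ is a meet of $\F$. This proves the first claim for $\Cd$, and also that $\Cd_k\le \Cd$. The rest is immediate from the definition of $\Cd_k$.
\end{proof}

\subsection{Generatability}

A \emph{randomized generator} $\G$ maps each finite sequence $\sigma$ of examples to a probability distribution $\G(\sigma)$ on $\X$. It \emph{$\delta$-generates $h$ after $d$ examples} if $\G(\sigma)(h\setminus S)\ge 1-\delta$ whenever the set $S$ of entries of $\sigma$ satisfies $S\subseteq h$ and $|S|\ge d$.

\begin{definition}[Generatability]\label{def:gen}
A UUS class $\Hc$ is \emph{non-uniformly $\delta$-generatable} if one randomized generator $\delta$-generates each $h\in\Hc$ after some number $d(h)\in\N$ of examples. It is \emph{uniformly $\delta$-generatable} if $d(h)$ can be taken constant. The least such constant is $d_\delta(\Hc)$, with $d_\delta(\Hc)=\infty$ if there is none. We omit $\delta$ when $\delta=0$. We say \emph{with high probability} when the property holds for every $\delta\in(0,1)$.
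\end{definition}

For $\delta=0$, each distribution can be replaced by a point of its support, so we recover the deterministic definitions of \cite{LRT}. For $\delta>0$, the guarantee is per round and the generator may depend on $\delta$.

\subsection{Existing Results}

\begin{theorem}[\cite{LRT}]\label{thm:lrt}
A UUS class $\Hc$ is uniformly generatable if and only if $\Cd(\Hc)<\infty$. It is non-uniformly generatable if and only if $\Hc=\bigcup_n\Hc_n$ for some $\Hc_1\subseteq\Hc_2\subseteq\cdots$ with every $\Cd(\Hc_n)$ finite.
\end{theorem}

\begin{theorem}[$\varepsilon$-nets \cite{HW,BEHW}]\label{thm:net}
There is a constant $c$ with the following property. Given a probability space, a countable family of events of VC dimension at most $w\in\N$, and $\delta\in(0,1)$, some set of at most $c\,w\,\delta^{-1}\log(2/\delta)$ points intersects every event in the family that has probability at least $\delta$.
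\end{theorem}

We also use Assouad's bound \cite{Assouad}: the dual of a class of VC dimension $v$ has VC dimension less than $2^{v+1}$.

For descriptive set theory we follow \cite{Kechris}. The $\bP^1_1$ (coanalytic) sets are the complements of analytic sets. The $\bS^1_2$ sets are the projections of $\bP^1_1$ sets, and the $\bP^1_2$ sets are the complements of $\bS^1_2$ sets. All three families are closed under countable unions, countable intersections and continuous preimages. The family $\bP^1_1$ is also closed under universal quantification over Polish spaces. Some $\bS^1_2$ subset of $2^{\N}$ is not $\bP^1_2$. A set is \emph{hard} for one of these families if every subset of $2^{\N}$ in the family is a continuous preimage of it. It is \emph{complete} if it also belongs to the family.

\section{Characterization of Non-uniform Generatability}

\subsection{The Helly Number}

\begin{definition}[Helly number]
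For $m\in\N$, let $\Hel_{\Hc}(m)$ be the least $k\in\N$ with this property: whenever finitely many meets of $\Hc$ have an intersection of size exactly $m$, some $k$ or fewer of them already have a finite intersection. If no such $k$ exists, $\Hel_{\Hc}(m)=\infty$. We call $\Hel_{\Hc}$ the \emph{Helly function} and $\Hel(\Hc)=\sup_m\Hel_{\Hc}(m)$ the \emph{Helly number} of $\Hc$.
\end{definition}

Many familiar classes have finite Helly number. The next proposition applies, for instance, to any family of axis-parallel boxes in $\mathbb{R}^p$ restricted to any countable set of points.

\begin{proposition}
If $\Hc\subseteq\F$ and $\F$ is closed under pairwise intersections, then $\Hel(\Hc)\le\VC(\F)+1$.
\end{proposition}

\begin{proof}
Take finitely many meets of $\Hc$ and discard redundant ones, leaving $B_1,\dots,B_r$ with the same intersection. Suppose $r\ge2$. Choose $y_i\in\bigcap_{j\ne i}B_j\setminus B_i$, and choose $h_i\in\Hc$ with $B_i\subseteq h_i$ and $y_i\notin h_i$. The sets $h_r\cap\bigcap_{i\in I}h_i$, for $I\subseteq[r-1]$, belong to $\F$ and shatter $\{y_1,\dots,y_{r-1}\}$. So $r\le\VC(\F)+1$.
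\end{proof}

The Helly number lets us test a finite union $k$ pieces at a time.

\begin{lemma}\label{lem:helly}
Let $\F_1,\dots,\F_r\subseteq\Hc$. Suppose that either $\Phi=\Cd_k$, or $\Phi=\Cd$ and $\Hel(\Hc)\le k$. Then
\[
\Phi\Big(\bigcup_{i\in[r]}\F_i\Big)\le\max_{I\subseteq[r],\,|I|\le k}\Phi\Big(\bigcup_{i\in I}\F_i\Big).
\]
\end{lemma}

\begin{proof}
For $\Cd_k$, note that the closure of a finite union is the union of the closures. For $\Cd$, write a nonempty finite meet $B$ of the union as $\bigcap_{i\in J}B_i$, where $J\subseteq[r]$ and $B_i$ is a meet of $\F_i$. For some $I\subseteq J$ with $|I|\le k$, the set $\bigcap_{i\in I}B_i$ is finite. It contains $B$ and is a meet of $\bigcup_{i\in I}\F_i$.
\end{proof}

\subsection{Closure Trees}

Let $\Hc$ be a nonempty analytic class. Fix a Polish space $\Theta$, a continuous surjection $\pi:\Theta\to\Hc$, and a countable base of open sets for $\Theta$. If $\Hc$ is closed, we take $\Theta=\Hc$ and let $\pi$ be the identity. The basic open sets are then the version spaces of finite labeled samples.

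\begin{definition}[Closure tree]
A \emph{Closure tree} of depth $k$ is a rooted tree in which every maximal path has $k$ edges. Each internal node is labeled by a nonempty countable set $K\subseteq\Theta$. It has one outgoing edge for each basic open set $U$ that intersects $K$, and this edge is labeled by the subclass $\pi(K\cap U)$. The tree is \emph{$\Phi$-shattered} if the edge labels $\A_1,\dots,\A_k$ on every root-to-leaf path satisfy $\Phi(\A_1\cup\dots\cup\A_k)=\infty$.
\end{definition}

For a closed class, such a tree is a strategy in a game of $k$ rounds. In each round the adversary offers countably many hypotheses, and the learner keeps a nonempty version space of them. The adversary wins if the hypotheses kept have infinite dimension.

As an example, consider the class $\{\mathbb{Z}_{\le0}\cup A:A\subseteq\N\}\cup\{\N\}$, which \cite{LRT} shows is not non-uniformly generatable. Label the root by the hypotheses $\mathbb{Z}_{\le0}\cup A$ with $A$ finite, and label each child by $\{\N\}$. Every edge leaving the root retains hypotheses with arbitrarily large finite $A$, and intersecting such a hypothesis with $\N$ gives $A$. So this tree of depth $2$ is $\Cd$-shattered.

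\begin{theorem}[Characterization of Non-uniform Generatability]\label{thm:main}
Let $\Hc$ be an analytic UUS class with $\Hel(\Hc)\le k<\infty$. Then conditions (i)--(iii) are equivalent.
\begin{itemize}
\item[(i)] $\Hc$ is non-uniformly generatable.
\item[(ii)] $\Hc$ has a countable partition in which the union of any $k$ or fewer cells has finite Closure dimension.
\item[(iii)] $\Hc$ has no $\Cd$-shattered Closure tree of depth $k$.
\end{itemize}
\end{theorem}

Call a countable partition of $\Hc$ a \emph{$(\Phi,k)$-partition} if $\Phi$ is finite on the union of any $k$ or fewer cells. We will show that every nonempty analytic class has either a $(\Phi,k)$-partition or a $\Phi$-shattered tree of depth $k$, and never both. In particular, the existence of a tree does not depend on the choice of $\Theta$, $\pi$ or the base. One direction follows from the Baire category theorem.

\begin{lemma}[Necessity in Theorem \ref{thm:main}]\label{lem:nec}
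If an analytic class $\Hc$ has a $(\Phi,k)$-partition, then it has no $\Phi$-shattered Closure tree of depth $k$.
\end{lemma}

\begin{proof}
Let $\Pc_1,\Pc_2,\dots$ be the cells. The closed sets $\Theta_n=\pi^{-1}(\overline{\Pc_n})$ cover $\Theta$. Consider a node labeled $K$ in any Closure tree. By the Baire category theorem in $\overline K$, there are an index $n$ and a basic open set $U$ with $\emptyset\neq\overline K\cap U\subseteq\Theta_n$. Then $U$ intersects $K$, and the label of the corresponding edge lies in $\overline{\Pc_n}$. Follow such edges from the root to a leaf. The union of their labels lies in the closure of a union of at most $k$ cells. By Lemma \ref{lem:closure}, $\Phi$ is finite on it.
\end{proof}

The converse takes two steps. The first produces countable covers of $\Hc$ that are chosen adaptively, each depending on the pieces selected from the earlier covers.

\begin{lemma}\label{lem:peel}
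Suppose a nonempty analytic class $\Hc$ has no $\Phi$-shattered Closure tree of depth $k$. Then there are subclasses $\A_s\subseteq\Hc$, indexed by the sequences $s$ in $\N$ of length $1,\dots,k$, such that
\begin{itemize}
\item[(a)] $\Hc=\bigcup_n\A_{(s,n)}$ for every $s$ of length less than $k$, including the empty sequence;
\item[(b)] $\Phi(\A_{s|1}\cup\dots\cup\A_{s|k})<\infty$ for every $s\in\N^k$.
\end{itemize}
\end{lemma}

\begin{proof}
Call $\F\subseteq\Hc$ \emph{$0$-safe} if $\Phi(\F)<\infty$. For $r\ge1$, call $\F$ \emph{$r$-safe} if every nonempty countable $K\subseteq\Theta$ intersects a basic open set $U$ for which $\F\cup\pi(K\cap U)$ is $(r-1)$-safe. If the empty class were not $k$-safe, then choosing a violating $K$ at each node would build a $\Phi$-shattered tree of depth $k$. So it is $k$-safe. Lemma \ref{lem:closure} and induction on $r$ also give
\begin{equation}\label{eq:safe}
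\F\text{ is $r$-safe and }\F'\subseteq\Hc\cap\overline{\F}\quad\Longrightarrow\quad\F'\text{ is $r$-safe}.
\end{equation}

Fix an $r$-safe $\F$ with $r\ge1$, and call $\A\subseteq\Hc$ \emph{good} if $\F\cup\A$ is $(r-1)$-safe. We claim that countably many good subclasses cover $\Hc$. Let $W$ be the union of all basic open sets $U$ for which $\pi(U)$ has a countable cover by good subclasses. The base is countable, so $\pi(W)$ has such a cover too.

Suppose $W\ne\Theta$, and let $K$ be a countable dense subset of $\Theta\setminus W$. As $\F$ is $r$-safe, some basic open $U$ intersects $K$ and has $\pi(K\cap U)$ good. The set $K\cap U$ is dense in $U\setminus W$, so $\pi(U\setminus W)\subseteq\overline{\pi(K\cap U)}$. By \eqref{eq:safe}, $\pi(U\setminus W)$ is good. Thus $\pi(U)$ has a countable cover by good subclasses, and $U\subseteq W$. This is impossible because $U$ intersects $K$, so the claim holds.

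Apply the claim to the empty class to obtain the subclasses $\A_{(n)}$. Recursively, if $s$ has length $i<k$, apply it to the $(k-i)$-safe class $\A_{s|1}\cup\dots\cup\A_{s|i}$ to obtain the subclasses $\A_{(s,n)}$.
\end{proof}

We cannot simply take the common refinement of these covers, since it may have continuum many cells. Instead, each hypothesis will record its position in only finitely many covers. This suffices because we are free to choose the order in which $k$ given cells are placed.

\begin{lemma}[Removing adaptivity]\label{lem:adapt}
Suppose the subclasses $\A_s$ satisfy condition (a) of Lemma \ref{lem:peel}. Then $\Hc$ has a countable partition such that the union of any $k$ or fewer cells lies in $\A_{s|1}\cup\dots\cup\A_{s|k}$ for some $s\in\N^k$.
\end{lemma}

\begin{proof}
For $s$ of length less than $k$, let $n_s(h)=\min\{n:h\in\A_{(s,n)}\}$. Define
\[
T(h)=\{(s_1,\dots,s_r): 0\le r<k\text{ and }s_i\le n_{s|(i-1)}(h)\text{ for all }i\in[r]\}.
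\]
This is a finitely branching tree of bounded depth, so it is finite. The \emph{type} of $h$ is the function $s\mapsto n_s(h)$ with domain $T(h)$. There are countably many types, and we partition $\Hc$ by type. For a cell $\Pc$, the tree $T(\Pc)$ and the numbers $n_s(\Pc)$, $s\in T(\Pc)$, are well defined.

Take a list of $k$ cells, with repetitions allowed. We remove its entries one at a time while extending a sequence $s$, which starts empty. We maintain that $s\in T(\Pc)$ for every remaining entry $\Pc$. At each step, remove an entry $\Pc$ for which $n=n_s(\Pc)$ is least. Then $\Pc\subseteq\A_{(s,n)}$. If an entry $\Pc'$ remains, then $(s,n)$ has length less than $k$ and $n\le n_s(\Pc')$, so $(s,n)\in T(\Pc')$. Replace $s$ by $(s,n)$ and continue. After $k$ steps, the entry removed at step $i$ lies in $\A_{s|i}$ for each $i$.
\end{proof}

Lemmas \ref{lem:peel} and \ref{lem:adapt}, with the monotonicity of $\Phi$, prove the following.

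\begin{lemma}[Sufficiency in Theorem \ref{thm:main}]\label{lem:suff}
If a nonempty analytic class has no $\Phi$-shattered Closure tree of depth $k$, then it has a $(\Phi,k)$-partition.
\end{lemma}

\begin{proof}[Proof of Theorem \ref{thm:main}]
Lemmas \ref{lem:nec} and \ref{lem:suff} show that (ii) and (iii) are equivalent. Assume (i), take the classes $\Hc_n$ of Theorem \ref{thm:lrt}, and put $\Hc_0=\emptyset$. The differences $\Hc_n\setminus\Hc_{n-1}$ witness (ii). Conversely, assume (ii). By Lemma \ref{lem:helly}, the union of the first $n$ cells has finite Closure dimension for every $n$. Theorem \ref{thm:lrt} gives (i).
\end{proof}

\begin{remark}
The Helly hypothesis was used only to pass from (ii) to (i). So a $\Cd$-shattered tree of any depth rules out non-uniform generation for every analytic class. The hypotheses appearing in the tree form a countable class, which is itself non-uniformly generatable. There is no conflict, because Lemma \ref{lem:nec} also uses their limits in $\Theta$.
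\end{remark}

The depth in Theorem \ref{thm:main} is optimal.

\begin{proposition}
For every $k\ge2$, some compact UUS class of Helly number at most $k$ has no $\Cd$-shattered Closure tree of depth $k-1$ and is not non-uniformly generatable.
\end{proposition}

\begin{proof}
Let $\X$ be the disjoint union of the set of finite binary strings and countably infinite sets $Z_1,\dots,Z_k$. For $i\in[k]$ and $a\in2^{\N}$, let $h_{i,a}$ consist of all prefixes of $a$ together with $\bigcup_{j\ne i}Z_j$. These hypotheses form a compact UUS class $\Hc$. Partition it according to $i$. The hypotheses in any $k-1$ cells share some $Z_j$, so Lemma \ref{lem:nec} excludes a shattered tree of depth $k-1$.

Suppose $\Hc=\bigcup_n\Hc_n$ is an increasing union. Some $\Hc_n$ contains all of $h_{1,a},\dots,h_{k,a}$ for infinitely many $a$. Among these are pairs $a\ne a'$ with arbitrarily long common prefixes. The $2k$ hypotheses belonging to such a pair intersect in the finite set of common prefixes. Hence $\Cd(\Hc_n)=\infty$, and $\Hc$ is not non-uniformly generatable.

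Every meet consists of a finite or infinite path from the empty string, together with some but not all of the $Z_j$. Take a list of meets with finite intersection, and for each $j$ choose a member $B_j$ that omits $Z_j$. If $\bigcap_jB_j$ is infinite, then all the $B_j$ have the same infinite path, and some $B$ in the list has a different path. This $B$ omits some $Z_j$. Since $k\ge2$, replacing $B_j$ by $B$ makes the intersection finite. Hence $\Hel(\Hc)\le k$.
\end{proof}

\section{Extension to Randomized Generation}

Finite VC dimension does not imply a finite Helly number. For example, the class $\{\X\setminus\{x\}:x\in\X\}$ has VC dimension $1$, while its Helly number and Closure dimension are infinite. Yet a point drawn at random from a large set of unseen examples is very likely to be valid for it. In this section we show that, under finite VC dimension, a randomized generator only needs to account for intersections of boundedly many hypotheses.

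\subsection{Uniform Generatability}

\begin{lemma}[Necessity in Theorem \ref{thm:randunif}]\label{lem:randnec}
If $\Hc$ is UUS and $k\delta<1$, then $d_\delta(\Hc)\ge \Cd_k(\Hc)+1$.
\end{lemma}

\begin{proof}
Suppose $\G$ $\delta$-generates every $h\in\Hc$ after $d$ examples. Assume for a contradiction that $S=h_1\cap\dots\cap h_k$ is finite, with $h_i\in\overline{\Hc}$ and $|S|\ge d$. Let $p$ be the output of $\G$ on a listing of $S$. The map $h\mapsto p(h\setminus S)$ is continuous on $2^{\X}$ and is at least $1-\delta$ on $\Hc(S)$. Containing $S$ is an open condition, so each $h_i$ lies in $\overline{\Hc(S)}$. Thus the $k$ sets $h_i\setminus S$ each have probability at least $1-\delta$. Their intersection is empty, which contradicts $k\delta<1$.
\end{proof}

Put $\kappa(v,\delta)=\lceil c\,2^{v+1}\delta^{-1}\log(2/\delta)\rceil$, where $c$ is the constant of Theorem \ref{thm:net}.

\begin{lemma}[Sufficiency in Theorem \ref{thm:randunif}]\label{lem:randsuff}
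Let $\Hc$ be UUS with $\VC(\Hc)\le v$, and let $\delta\in(0,1)$. Then $d_\delta(\Hc)\le \Cd_{\kappa(v,\delta)}(\Hc)+1$.
\end{lemma}

\begin{proof}
Let $k=\kappa(v,\delta)$. Take a finite $S$ with $|S|>\Cd_k(\Hc)$ and $\Hc(S)\ne\emptyset$. The class $\F=\overline{\Hc(S)}$ is compact. It has the same traces on finite sets as $\Hc(S)$, so $\VC(\F)\le v$. For $x\notin S$, let $f_x$ be the indicator function of the clopen set $\{h\in\F:x\notin h\}$. It suffices to find a finite convex combination $\sum_xp(x)f_x$ that is less than $\delta$ everywhere on $\F$, because the generator can then output $p$.

Suppose there is none. In the space of continuous real functions on $\F$, the convex hull of the $f_x$ is then disjoint from the open convex set $W=\{f:\max f<\delta\}$. By the Hahn--Banach theorem, some nonzero continuous linear functional $\Lambda$ satisfies $\sup_W\Lambda\le\Lambda(f_x)$ for all $x\notin S$. Since $W$ contains every nonpositive function, $\Lambda$ is positive. After scaling, it is integration against a probability measure $\mu$ on $\F$, and $\sup_W\Lambda=\delta$.

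Thus every event $\{h\in\F:x\notin h\}$ with $x\notin S$ has probability at least $\delta$. By Assouad's bound, these events form a family of VC dimension less than $2^{v+1}$. Theorem \ref{thm:net} gives $h_1,\dots,h_k\in\F$ such that each $x\notin S$ is omitted by some $h_i$. Then $h_1\cap\dots\cap h_k=S$, contradicting $|S|>\Cd_k(\Hc)$.
\end{proof}

The two lemmas yield the randomized counterpart of the first half of Theorem \ref{thm:lrt}. It needs no analyticity assumption.

\begin{theorem}[Characterization of Randomized Uniform Generatability]\label{thm:randunif}
A UUS class $\Hc$ of finite VC dimension is uniformly generatable with high probability if and only if $\Cd_k(\Hc)<\infty$ for every $k\in\N$.
\end{theorem}

\subsection{Non-uniform Generatability}

\begin{theorem}[Characterization of Randomized Non-uniform Generatability]\label{thm:randnon}
Let $\Hc$ be an analytic UUS class of finite VC dimension. Then conditions (i)--(iii) are equivalent.
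\begin{itemize}
\item[(i)] $\Hc$ is non-uniformly generatable with high probability.
\item[(ii)] For every $k$, $\Hc$ has a $(\Cd_k,k)$-partition.
\item[(iii)] For every $k$, $\Hc$ has no $\Cd_k$-shattered Closure tree of depth $k$.
\end{itemize}
\end{theorem}

\begin{proof}
Lemmas \ref{lem:nec} and \ref{lem:suff} show that (ii) and (iii) are equivalent.

Assume (i) and fix $k$. Take a generator for $\delta=1/(k+1)$, and let $\Hc_n$ consist of the hypotheses in $\Hc$ that it $\delta$-generates after $n$ examples. These classes increase to $\Hc$, and $\Cd_k(\Hc_n)<n$ by Lemma \ref{lem:randnec}. Their successive differences form a $(\Cd_k,k)$-partition.

Assume (ii), fix $\delta\in(0,1)$, and let $k=\kappa(\VC(\Hc),\delta)$. Let $\Hc_n$ be the union of the first $n$ cells of a $(\Cd_k,k)$-partition. By Lemmas \ref{lem:helly} and \ref{lem:randsuff}, some $\G_n$ $\delta$-generates every member of $\Hc_n$ after $d_n<\infty$ examples. We may assume $d_1<d_2<\cdots$. On an input with $m\ge d_1$ distinct entries, run $\G_n$ for the largest $n$ with $d_n\le m$. If the target lies in $\Hc_i$ and $m\ge d_i$, then $n\ge i$. So the target lies in $\Hc_n$, and the guarantee of $\G_n$ applies.
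\end{proof}

\section{No Obstruction Works for All Classes}

Could some other kind of tree remove the hypotheses of Theorems \ref{thm:main} and \ref{thm:randnon}? To make the question precise, let $\Kc$ be the Polish space of compact UUS classes over $\X$, with the Vietoris topology. We first record the complexity of the cases that we have characterized.

\begin{corollary}
For each $k$, some $\bP^1_1$ subset of $\Kc$ agrees with non-uniform generatability on the classes of Helly number at most $k$. Some $\bP^1_1$ subset of $\Kc$ agrees with non-uniform generatability with high probability on the classes of finite VC dimension. Both properties are $\bP^1_1$-hard already on classes with $\Hel\le2$ and $\VC\le1$.
\end{corollary}

\begin{proof}
Code a nonempty countable class $\F$ by a sequence of hypotheses. A finite $S$ is a meet of $\F$ if and only if each $x\notin S$ is omitted by a member of $\F(S)$. By compactness, $S$ is an intersection of $k$ members of $\overline{\F}$ if and only if, for each finite $Y\supseteq S$, there are $h_1,\dots,h_k\in\F$ with $Y\cap h_1\cap\dots\cap h_k=S$. Hence $\Phi(\F)<\infty$ is a Borel condition on codes.

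The absence of a shattered tree of depth $k$ therefore has the form $\forall K_1\exists U_1\cdots\forall K_k\exists U_k$ followed by a Borel condition. Each $U_i$ ranges over a countable set, so this statement is $\bP^1_1$. Theorems \ref{thm:main} and \ref{thm:randnon} give the upper bounds.

For hardness, send a nonempty compact $E\subseteq2^{\N}$ to the class whose members are the sets of prefixes of the points of $E$. This map is continuous, and the class has $\Hel\le2$ and $\VC\le1$. If $E$ is countable, the class is non-uniformly generatable. Otherwise every countable partition has an infinite cell, on which $\Cd_2$ is infinite, and both properties fail. Finally, the countable compact subsets of $2^{\N}$ form a $\bP^1_1$-complete set by Hurewicz's theorem \cite[Theorem 27.5]{Kechris}.
\end{proof}

The general problem is strictly harder. The next theorem is proved in Appendix \ref{app:hard}.

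\begin{theorem}\label{thm:hard}
Let $g:\N\to\N$ be non-decreasing and unbounded, and let $A\subseteq2^{\N}$ be $\bS^1_2$. There are continuous maps $z\mapsto\Hc_z$ and $z\mapsto\Hc'_z$ from $2^{\N}$ to $\Kc$ with the following properties.
\begin{itemize}
\item[(i)] If $z\in A$, then $\Hc_z$ and $\Hc'_z$ are non-uniformly generatable.
\item[(ii)] If $z\notin A$, then $\Hc_z$ is not non-uniformly $\frac14$-generatable, and $\Hc'_z$ is not non-uniformly generatable.
\item[(iii)] For every $z$, both classes have Helly function at most $g$, and each is a union of two classes of Closure dimension $0$.
\item[(iv)] For every $z$, $\VC(\Hc'_z)\le3$ and $\Hc'_z$ is uniformly generatable with high probability.
\end{itemize}
\end{theorem}

\begin{corollary}\label{cor:complete}
Non-uniform generatability and non-uniform generatability with high probability define $\bS^1_2$-complete subsets of $\Kc$. No $\bP^1_2$ set agrees with the former on the classes of VC dimension at most $3$ and Helly function at most $g$.
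\end{corollary}

\begin{proof}
Randomized generators form a Polish space. For fixed $\delta$, non-uniform $\delta$-generatability has the form $\exists\G\,\forall h$ followed by a Borel condition, so it is $\bS^1_2$. Intersecting over $\delta=\frac12,\frac13,\dots$ handles the high probability notion. Theorem \ref{thm:hard} gives hardness. For the last claim, apply it to a set $A$ that is not $\bP^1_2$.
\end{proof}

Suppose that the failure of non-uniform generation were always witnessed by a certificate from some Polish space, with a Borel, analytic or coanalytic test for valid certificates. Failure would then be $\bS^1_2$, contradicting Corollary \ref{cor:complete}. This excludes every Borel dimension $\Kc\to\{0,1,\dots,\infty\}$. It also excludes every ordinal dimension defined as the rank of a countable tree that is computed from the class in a Borel way.

\section{Discussion and Future Directions}

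For analytic classes, Closure trees give an exact obstruction to non-uniform generation when the Helly number is finite, and to randomized non-uniform generation when the VC dimension is finite. For unrestricted compact classes, Theorem \ref{thm:lrt} cannot be replaced by a criterion of lower projective complexity. Three questions remain.

\medskip
\noindent\textbf{The VC threshold.} The bound $3$ in Theorem \ref{thm:hard} comes from taking a union of three classes of VC dimension at most $1$.

\begin{question}
Is non-uniform generatability $\bS^1_2$-hard on compact classes of VC dimension at most $2$?
\end{question}

\noindent\textbf{One generator for all confidence levels.} In Definition \ref{def:gen}, the generator may depend on $\delta$.

\begin{question}
Which classes of finite VC dimension have a single generator whose error probability tends to zero, at a rate depending only on the target?
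\end{question}

\noindent\textbf{Sample complexity.} The factor $2^{v}$ in $\kappa(v,\delta)$ comes from passing to the dual class.

\begin{question}
Does Lemma \ref{lem:randsuff} hold with an index that is polynomial in $v$ and $1/\delta$?
\end{question}

\appendix

\section{Proof of Theorem \ref{thm:hard}}\label{app:hard}

We first show that generation can simulate a general selection problem. We then construct two hard instances of that problem.

\subsection{From Selection Problems to Classes}

\begin{definition}[Selection problem]
A \emph{selection problem} has a countably infinite set $J$ of tasks. Each task $j$ has a level $\ell(j)\in\N$, and each level contains finitely many tasks. Task $j$ also has a nonempty set $O_j$ of at most $2^{\ell(j)}$ options, and a continuous map $R_j$ from $2^{\N}$ to the subsets of $O_j$. We say that $\nu\in2^{\N}$ \emph{forbids} the options in $R_j(\nu)$.

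A \emph{solution} is a choice of options $o_j\in O_j$ such that each $\nu$ has $o_j\in R_j(\nu)$ for only finitely many $j$. A \emph{fractional solution} is a choice of distributions $p_j$ on $O_j$ such that each $\nu$ has $p_j(R_j(\nu))>\frac12$ for only finitely many $j$.
\end{definition}

Every solution is a fractional solution, by taking point masses.

Given a selection problem, fix a map $q\mapsto j(q)$ from $\Q$ onto $J$ whose fibers are all dense. Fix positive integers $m_1<m_2<\cdots$ with $g(m_n)\ge2^n+2$. The example space is the disjoint union of a countably infinite set $Z$ and blocks $X_q$, $q\in\Q$. The block $X_q$ consists of a set $S_q$ of $m_{\ell(j(q))}$ points, together with countably infinitely many \emph{copies} of each option in $O_{j(q)}$. We identify this space with $\X$.

The class $\Hc$ has two kinds of hypotheses.
\begin{itemize}
\item For each $\nu\in2^{\N}$, the hypothesis $h_\nu$ is disjoint from $Z$. Within each block $X_q$, it consists of $S_q$ and all copies of the options outside $R_{j(q)}(\nu)$.
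\item For each initial or final segment $I$ of $\Q$, including $\emptyset$ and $\Q$, there is a hypothesis $e_I=Z\cup\bigcup_{q\in I}X_q$.
\end{itemize}

\begin{lemma}\label{lem:gadget}
The class $\Hc$ is compact and UUS, and it has the following properties.
\begin{itemize}
\item[(a)] It is a union of two classes of Closure dimension $0$, and $\Hel_{\Hc}\le g$.
\item[(b)] It is non-uniformly generatable if and only if the problem has a solution.
\item[(c)] If it is non-uniformly $\frac14$-generatable, then the problem has a fractional solution.
\item[(d)] If $|O_j|\ge2^{\ell(j)-1}$ and $|R_j(\nu)|\le1$ for all $j$ and $\nu$, then it is uniformly generatable with high probability.
\end{itemize}
\end{lemma}

\begin{proof}
The segments form a closed subset of $2^{\Q}$, and the maps $\nu\mapsto h_\nu$ and $I\mapsto e_I$ are continuous. So $\Hc$ is compact. Every $h_\nu$ contains the infinite set $\bigcup_qS_q$, and every $e_I$ contains $Z$. So $\Hc$ is UUS, and each kind of hypothesis forms a class of Closure dimension $0$.

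A finite meet must therefore involve both kinds. Consider a meet of the $h_\nu$ with $\nu\in N\ne\emptyset$ and of a nonempty family of $e_I$ whose segments intersect in $D$. It consists, for each $q\in D$, of $S_q$ and the copies in $X_q$ of the options that no $\nu\in N$ forbids. The set $D$ is convex in $\Q$, so it is empty, a singleton or infinite. Thus the meet is finite and nonempty exactly when
\begin{equation}\label{eq:meet}
D=\{q\}\text{ for some }q,\qquad\text{and}\qquad\bigcup_{\nu\in N}R_{j(q)}(\nu)=O_{j(q)}.
\end{equation}
In that case it equals $S_q$.

\smallskip
\emph{The Helly function.} Suppose meets $B_1,\dots,B_r$ have a nonempty finite intersection. It is some $S_q$, of size $m_n$ with $n=\ell(j(q))$. Describe each $B_i$ by sets $N_i$ and $D_i$ as above, with $N_i=\emptyset$ or $D_i=\Q$ if one kind of hypothesis is absent. Then \eqref{eq:meet} holds for $N=\bigcup_iN_i$ and $D=\bigcap_iD_i$. The finitely many convex sets $D_i$ intersect in $\{q\}$, so one of them has no point above $q$ and one has no point below $q$. Keep these two meets. For each option in $O_{j(q)}$, also keep a meet $B_i$ such that some $\nu\in N_i$ forbids it. The latter meets omit $Z$. We have kept at most $2^n+2\le g(m_n)$ meets, and their intersection is $S_q$. For values of $m$ other than the $m_n$, $\Hel_{\Hc}(m)=1$. This proves (a).

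\smallskip
\emph{From a solution to a generator.} Let $(o_j)$ be a solution. Let $\Hc_n$ contain every $e_I$, and every $h_\nu$ such that $o_j\notin R_j(\nu)$ whenever $\ell(j)>n$. These classes increase to $\Hc$. By \eqref{eq:meet}, $\Cd(\Hc_n)\le m_n$. So $\Hc$ is non-uniformly generatable by Theorem \ref{thm:lrt}.

\smallskip
\emph{From a generator to a solution.} Let $0\le\delta\le\frac14$, and suppose $\G$ $\delta$-generates each $h\in\Hc$ after $d(h)$ examples. Below, intervals in subscripts are intersected with $\Q$. The sets
\[
E_d=\{t\in\mathbb{R}: d(e_{(-\infty,t)})\le d\text{ and }d(e_{(t,\infty)})\le d\},\qquad d\in\N,
\]
cover $\mathbb{R}$. By the Baire category theorem, some $E_d$ is dense in a nonempty open interval $V$.

All but finitely many tasks satisfy $m_{\ell(j)}\ge d$, and we choose $p_j$ arbitrarily for the exceptions. For any other task $j$, pick $q\in V\cap\Q$ with $j(q)=j$. Let $P$ be the output of $\G$ on a listing of $S_q$. For $t\in E_d$ with $t>q$, we have $P(e_{(-\infty,t)}\setminus S_q)\ge1-\delta$. Letting $t$ decrease to $q$ within $E_d$ gives $P(e_{(-\infty,q]}\setminus S_q)\ge1-\delta$. Symmetrically, $P(e_{[q,\infty)}\setminus S_q)\ge1-\delta$. Hence the set $Y=Z\cup(X_q\setminus S_q)$ has $P(Y)\ge1-2\delta$.

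Map $Y$ to $O_j$ by sending each copy to its option and all of $Z$ to one fixed option. Let $p_j$ be the image of $P(\,\cdot\mid Y)$ under this map. Now fix $\nu$. Every point of $Y$ that is sent into $R_j(\nu)$ lies outside $h_\nu$, and $S_q\subseteq h_\nu$. So whenever $m_{\ell(j)}\ge\max\{d,d(h_\nu)\}$,
\[
p_j(R_j(\nu))\le\frac{\delta}{1-2\delta}\le\frac12 .
\]
This covers all but finitely many $j$, which proves (c). If $\delta=0$, any options $o_j$ in the supports of the $p_j$ form a solution. This completes (b).

\smallskip
\emph{A randomized generator.} Assume the hypotheses of (d), and let $S\ne\emptyset$ be the set of observed examples. If $S$ is not a meet, output a point of $\bigcap\Hc(S)\setminus S$, which is always valid. Otherwise $S=S_q$ for some $q$, and $|S|=m_n$ with $n=\ell(j(q))$. Output a copy in $X_q$ of a uniformly random option. It lies in every $e_I$ that contains $S_q$, and it lies outside a given $h_\nu$ with probability at most $2^{1-n}$. This bound tends to zero as $|S|$ grows, which proves (d).
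\end{proof}

\subsection{A Hard Selection Problem}

By the normal form for $\bS^1_2$ sets \cite{Kechris}, there is a set $T$ of triples of finite sequences of equal length, closed under taking prefixes, such that
\[
z\in A\iff\exists a\in2^{\N}\ \ \neg\exists b\in\N^{\N}\ \ \forall i\ \ (z|i,a|i,b|i)\in T .
\]
For each $z$, we define a selection problem $\mathsf{P}_z$. It has one task $n$ at each level $n$, with options $\{0,1\}^n$. Let $n_1<n_2<\cdots$ be the finite or infinite list of positions at which $\nu$ equals $1$. Put
\[
R_{n_i}(z,\nu)=\{u\in\{0,1\}^{n_i}:(z|i,u|i,t)\in T\text{ for some }t\in[n_1]\times\dots\times[n_i]\},
\]
and put $R_n(z,\nu)=\emptyset$ for all other $n$. Since $i\le n_i$, this is well defined. The set $R_n(z,\nu)$ depends only on $z|n$ and $\nu|n$, so we may also write it as $R_n(z,\nu|n)$.

\begin{lemma}\label{lem:hard}
If $z\in A$, then $\mathsf{P}_z$ has a solution. If $z\notin A$, then $\mathsf{P}_z$ has no fractional solution.
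\end{lemma}

\begin{proof}
Let $a$ witness $z\in A$, and choose the option $a|n$ for task $n$. Suppose some $\nu$ forbids infinitely many of these choices. Then the list $n_1<n_2<\cdots$ is infinite. The sequences $t\in[n_1]\times\dots\times[n_i]$ with $(z|i,a|i,t)\in T$, for $i\ge0$, form an infinite, finitely branching tree. K\H{o}nig's lemma gives an infinite branch $b$, contrary to the choice of $a$.

Now let $z\notin A$, and let $p_n$ be any distributions on $\{0,1\}^n$. Regard them as measures on $2^{\N}$ by padding with zeros. By compactness, $p_n$ converges weakly to a probability measure $p$ along some infinite set $M\subseteq\N$. For $\beta_1,\dots,\beta_i\in\N$, let $E(\beta_1,\dots,\beta_i)$ be the set of $a\in2^{\N}$ for which some $b\in\N^{\N}$ satisfies
\[
b_1\le\beta_1,\ \dots,\ b_i\le\beta_i,\qquad\text{and}\qquad(z|r,a|r,b|r)\in T\text{ for all }r.
\]
These sets are analytic, hence $p$-measurable. For $i=0$ the set is all of $2^{\N}$, because $z\notin A$. Also, $E(\beta_1,\dots,\beta_i,\beta)$ increases to $E(\beta_1,\dots,\beta_i)$ as $\beta\to\infty$. We can therefore choose $\beta_1,\beta_2,\dots$ in turn so that $p(E(\beta_1,\dots,\beta_i))>\frac12$ for all $i$.

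The set
\[
Q_i=\{a\in2^{\N}:(z|i,a|i,t)\in T\text{ for some }t\in[\beta_1]\times\dots\times[\beta_i]\}
\]
is clopen and contains $E(\beta_1,\dots,\beta_i)$. So $p_n(Q_i)>\frac12$ for all large $n\in M$. Choose $n_1<n_2<\cdots$ in $M$ with $n_i\ge\beta_i$ and $p_{n_i}(Q_i)>\frac12$. Let $\nu$ equal $1$ exactly at these positions. Every $u\in\{0,1\}^{n_i}$ whose padding lies in $Q_i$ belongs to $R_{n_i}(z,\nu)$. Thus $p_{n_i}(R_{n_i}(z,\nu))>\frac12$ for every $i$, and $(p_n)$ is not a fractional solution.
\end{proof}

\subsection{Reducing the VC Dimension}

We now define a second problem $\mathsf{P}'_z$, whose options are prefixes of $\nu$. Its tasks of level $n$ are the pairs $(n,B)$ with $B\subseteq\{0,1\}^n$ and $|B|\ge2^{n-1}$. The option set of $(n,B)$ is $B$. Call this task \emph{active} if $\bigcup_{w\in B}R_n(z,w)=\{0,1\}^n$, and put
\[
R'_{n,B}(z,\nu)=\begin{cases}B\cap\{\nu|n\}&\text{if $(n,B)$ is active},\\ \emptyset&\text{otherwise.}\end{cases}
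\]
This set also depends only on $z|n$ and $\nu|n$.

\begin{lemma}\label{lem:vc}
$\mathsf{P}'_z$ has a solution if and only if $\mathsf{P}_z$ does.
\end{lemma}

\begin{proof}
Let $(u_n)$ solve $\mathsf{P}_z$. For each active task $(n,B)$, choose $w\in B$ with $u_n\in R_n(z,w)$. Choose arbitrarily for the inactive tasks. If $\nu$ forbids a choice at level $n$, then $u_n\in R_n(z,\nu)$. For each $\nu$ this happens at only finitely many levels, so we have solved $\mathsf{P}'_z$.

Conversely, take a solution of $\mathsf{P}'_z$. Let $V_n$ be the set of options that it chooses for the active tasks of level $n$. Each $\nu$ has $\nu|n\in V_n$ for only finitely many $n$. Bounded convergence under the uniform measure on $2^{\N}$ gives $|V_n|/2^n\to0$. So for large $n$, the set $B_n=\{0,1\}^n\setminus V_n$ defines a task. This task is not active, since otherwise its chosen option would lie in both $B_n$ and $V_n$. Hence some $u_n\in\{0,1\}^n$ lies outside $\bigcup_{w\in B_n}R_n(z,w)$. Choose $u_n$ arbitrarily for the remaining $n$. For each $\nu$ and all large $n$, we have $\nu|n\in B_n$ and therefore $u_n\notin R_n(z,\nu)$. So $(u_n)$ solves $\mathsf{P}_z$.
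\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:hard}]
Let $\Hc_z$ and $\Hc'_z$ be the classes built from $\mathsf{P}_z$ and $\mathsf{P}'_z$. In each construction, the example space and the hypotheses $e_I$ do not depend on $z$, while $h_\nu$ is a continuous function of $(z,\nu)$. Since $\nu$ ranges over a compact space, both maps into $\Kc$ are continuous.

Statements (i) and (ii) follow from Lemma \ref{lem:gadget}(b,c) and Lemmas \ref{lem:hard} and \ref{lem:vc}. Statement (iii) is Lemma \ref{lem:gadget}(a). By Lemma \ref{lem:gadget}(d), $\Hc'_z$ is uniformly generatable with high probability.

It remains to bound $\VC(\Hc'_z)$. For each example $x$, the set $\{\nu:x\notin h_\nu\}$ is empty, all of $2^{\N}$, or the set of extensions of one finite string. Any two such sets are nested or disjoint, so the $h_\nu$ shatter no pair of examples. By the Sauer--Shelah lemma, they have at most $5$ traces on any four examples. The $e_I$ form two chains under inclusion, and each chain has at most $5$ traces on four examples. The total is at most $15<2^4$, so $\VC(\Hc'_z)\le3$.
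\end{proof}

\end{document}
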